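# Spectral Methods for Hierarchical Dirichlet Processes with Arbitrary Topics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing spectral algorithms for the Hierarchical Dirichlet Process (HDP) need finitely many linearly independent topics, although the process itself has infinitely many. We show that the rank condition can be dropped. For any fixed number of layers and bounded concentration parameters, we learn the distribution of documents to total variation distance $\epsilon$. The running time is polynomial in the vocabulary size, the document length, the effective number of topics and $1/\epsilon$. Nothing is assumed about the topic vectors. In a branching hierarchy with at least two layers, the concentration parameters may be unknown. If the topics are pairwise separated, we also recover them, even when they far outnumber the words of the vocabulary. The main tool is an inversion theorem: at every fixed depth, the map from diagonal tensors to HDP moments has a condition number that is polynomial in the order of the moments.

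## 1 Introduction

Topic models describe a corpus through a collection of shared word distributions. Latent Dirichlet Allocation (LDA) fixes the number of these topics in advance (Blei et al., 2003). The Hierarchical Dirichlet Process (Teh et al., 2006) allows infinitely many topics and shares them along a tree of groups and subgroups.

Spectral methods give polynomial-time guarantees for such models (Anandkumar et al., 2012, 2014). Tung et al. (2017) derived the second and third order tensors of an HDP with any number of layers and turned them into a learning algorithm. That algorithm takes the concentration parameters as input and needs linearly independent topics. Its error bound grows like the inverse cube of the smallest singular value of the topic matrix. Other efficient methods assume anchor words (Arora et al., 2012) or randomly perturbed components (Bhaskara et al., 2014).

The rank condition excludes the nonparametric model, since infinitely many topics over a finite vocabulary cannot be linearly independent. The algorithms of Rabani et al. (2014) and Li et al. (2015) do allow arbitrary topics. They estimate the mixing measure itself and need a number of documents exponential in the number of topics. This leaves open whether the HDP can be learned efficiently without conditions on its topics.

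We show that it can, for every fixed depth and every fixed range of concentration parameters. With vocabulary size $V$, documents of $N$ words and effectively $K$ topics, we construct an $\epsilon$-accurate document sampler in time $\mathrm{poly}(K,V,N,1/\epsilon)$ (Theorem 5). This covers a root drawn from a Dirichlet process with an arbitrary unknown base distribution (Corollary 6). If the squared Hellinger distances between topics are at least $\Delta$, we recover the topics in polynomial time from documents whose length is $1/\Delta$ times a logarithmic factor (Theorem 7).

Without a rank condition we use moments of order up to $N$, and the main difficulty is to remove the hierarchy from them. For a single layer, Do et al. (2025) express the diagonal tensors of every order through the moments, but the constant in their inverse bound grows exponentially with $N$. Nguyen (2016) proves inverse bounds for one layer and base measures with finite or geometrically sparse support. We prove a bound that is polynomial in $N$, free of $V$, and valid for every base measure at every fixed depth (Theorem 1 and Corollary 2). For one layer the generating function of the moments is a single exponential, which a logarithm inverts. For several layers we write it as a contour integral of exponentials and show that the differences between their exponents stay bounded as $N$ grows.

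Tensors of high order must also be handled implicitly. This idea was developed by Liu and Li (2022) and Diakonikolas and Kane (2024), and Tuan and Hiep (2026) recently gave a polynomial-time density estimator for arbitrary finite Gaussian location mixtures. Our subroutine for diagonal tensors is closer to work on low-rank sequence models (Liu and Moitra, 2024; Golowich et al., 2025). From the latter we borrow two ideas: fitting the coefficients of all time steps together, and bounding the number of added tests by a determinant. Those algorithms query the model at prefixes of their choice, whereas ours only reads documents.

**Outline:** We raise the order of the diagonal tensor two modes at a time. Each stage has three steps.

- Expand the inverse of the moment map around the estimates from the previous stage.
- Keep a constant number of terms, which gives an estimator of the next diagonal tensor with small bias and polynomial variance.
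- Convert that estimator into a sampler whose accuracy does not deteriorate from stage to stage.

Section 2 defines the model. Section 3 derives the moments and states the inversion theorem. Section 4 gives the algorithm and Section 5 its guarantees. The two longer proofs are in the Appendix.

## 2 Model Settings

### 2.1 The Hierarchical Dirichlet Process

A topic is a probability vector $\phi$ on $[V]=\{1,\dots,V\}$. The root of a tree carries a probability measure $G_0$ on topics. The tree has $L\ge1$ layers below the root. A node $\mathbf i$ in layer $\ell$, with parent $p(\mathbf i)$, draws
$$G_{\mathbf i}\sim \mathrm{DP}(\gamma_\ell,G_{p(\mathbf i)}).$$
The nodes of layer $L$ are documents. Each word of document $\mathbf i$ is generated independently, by drawing a topic from $G_{\mathbf i}$ and then a word from that topic. Every document has at least $N$ words, where $N\ge 2$ is even.

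We condition on $G_0$ except in Corollary 6. LDA is the case where $L=1$ and $G_0$ has finite support. We write $G_1,\dots,G_L$ for the measures on a path from the root to a document.

**Trees.** A *branch* is a child of the root together with its descendants. Branches are independent given $G_0$, and their number is our sample size. We assume that all $\gamma_\ell$ lie in a known interval $[1/\bar\gamma,\bar\gamma]$ and that one of the following holds.

- **(A1)** The values $\gamma_1,\dots,\gamma_L$ are known.
- **(A2)** $L\ge2$, every node in layer 1 has at least four children, and every deeper internal node has at least two.

### 2.2 Conventions

The norm $\|\cdot\|_1$ of a tensor is the sum of the absolute values of its entries. Positive constants $C,c$ depend only on $L$ and $\bar\gamma$, and may change from line to line. Running time is the expected number of real arithmetic operations. Uniform random numbers, elementary functions and $\Gamma$ have unit cost, and matrix computations are exact.

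## 3 Spectral Characterization

For symmetric tensors $A$ and $A'$, let $AA'$ be the average of $A\otimes A'$ over all permutations of the modes. This product is commutative and associative, and $\|AA'\|_1\le\|A\|_1\|A'\|_1$. For probability tensors it amounts to concatenating two independent word sequences and shuffling the result.

### 3.1 Tensorial Moments of Every Order

Let $M_n$ be the law of the first $n$ words of a document, and define the diagonal tensor
$$S_n=\int\phi^{\otimes n}\,dG_0(\phi).$$
Thus $S_n$ is the law of $n$ words that share one topic.

The Chinese restaurant franchise (Teh et al., 2006) relates the two. Seat the $n$ word positions in a Chinese restaurant with parameter $\gamma_L$. Seat the resulting tables as the customers of a restaurant with parameter $\gamma_{L-1}$, and continue up to $\gamma_1$. The tables of the last restaurant induce an exchangeable partition $\Pi_n$ of the positions, and they receive independent topics from $G_0$. Hence
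$$M_n=\Psi_n(S_1,\dots,S_n),\qquad \Psi_n(y):=\mathbb E\prod_{b\in\Pi_n}y_{|b|}. \tag{1}$$
Each monomial has at most $n$ factors. Therefore, for symmetric probability tensors,
$$\|\Psi_n(S)-\Psi_n(S')\|_1\le n\max_{r\le n}\|S_r-S_r'\|_1. \tag{2}$$

Let $p_n>0$ be the probability that $\Pi_n$ has one block. Then $\Psi_n$ is $p_ny_n$ plus a polynomial in $y_1,\dots,y_{n-1}$, so (1) can be solved recursively for $S_n$. For $n\le3$ this gives the tensors of Tung et al. (2017), up to scaling. For large $n$ the coefficients of the solution have exponentially large total size, already when $L=1$.

### 3.2 Inverting the Moment Map

We avoid this growth by expanding the inverse around an approximate solution. Give the formal variables $y_r$ and $\eta_r$ degree $r$. The equations
$$\Psi_m(\Theta)=\Psi_m(y)+\eta_m,\qquad m\ge1,$$
have a unique solution, in which $\Theta_n$ is a homogeneous polynomial of degree $n$ in $(y,\eta)$. Let $\Theta_{n,j}$ collect its terms with exactly $j$ factors $\eta$. Then $\Theta_{n,0}=y_n$, and $\Theta_{n,j}=0$ for $j>n$. For any symmetric tensors $\hat S_1,\dots,\hat S_n$,
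$$S_n=\sum_{j=0}^n\Theta_{n,j}\bigl(\hat S,\;M-\Psi(\hat S)\bigr). \tag{3}$$

A *$W$-sampler* for a polynomial is a randomized procedure, with running time polynomial in $N$, that returns a monomial times a complex weight of modulus at most $W$. Its expected output must equal the polynomial. In particular, the absolute values of the coefficients of that polynomial sum to at most $W$.

**Theorem 1 (Inversion).** *There is $B=N^{C}$ such that $\Theta_{n,j}$ has a $B^j$-sampler for all $j\le n\le N$.*

The proof is in Appendix A. The theorem has the following statistical consequence.

**Corollary 2.** *For any two base measures $G_0$ and $G_0'$, with the same concentration parameters,*
$$N^{-1}\|M_N-M_N'\|_1\le\|S_N-S_N'\|_1\le4B\,\|M_N-M_N'\|_1 .$$

*Proof.* Taking marginals does not increase $\|\cdot\|_1$, so the first inequality follows from (2). For the second, put $d=\|M_N-M'_N\|_1$ and apply (3) with $\hat S=S'$. This gives $\|S_N-S_N'\|_1\le\sum_{j\ge1}(Bd)^j$, which is at most $2Bd$ if $Bd\le1/2$. Otherwise use $\|S_N-S'_N\|_1\le2\le4Bd$. ∎

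### 3.3 Tensorial Moments for the Concentration Parameters

Let $L\ge2$. Fix a word and let $f(\phi)$ be its probability under $\phi$. Write $G(f)=\int f\,dG$ and put
$$m_\ell=G_\ell(f),\qquad v_\ell=G_\ell(f^2)-m_\ell^2,\qquad \alpha_\ell=\mathbb E(m_\ell-m_{\ell-1})^2 .$$
Suppose that $v_0>0$.

**Order 2.** The Dirichlet variance formula gives $\alpha_\ell=\mathbb Ev_{\ell-1}/(1+\gamma_\ell)$ and $\mathbb Ev_\ell=\gamma_\ell\alpha_\ell$. Hence $cv_0\le\alpha_\ell\le v_0$, and
$$1+\gamma_{\ell+1}=\gamma_\ell\,\alpha_\ell/\alpha_{\ell+1}. \tag{4}$$
These ratios are analogous to the $F$-statistics of Wright (1951). They leave one parameter undetermined.

**Order 4.** Center $f$ so that $m_0=0$. Write $\gamma=\gamma_1$ and $\mu=G_0(f^4)$. Summing over the seatings of two, three and four customers gives
$$\mathbb E\,G_1(f^2)^2=\frac{\mu+\gamma v_0^2}{1+\gamma},\qquad
\mathbb E\,m_1^2G_1(f^2)=\frac{2\mu+\gamma v_0^2}{(1+\gamma)(2+\gamma)},$$
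$$\mathbb E\,m_1^4=\frac{6\mu+3\gamma v_0^2}{(1+\gamma)(2+\gamma)(3+\gamma)}.$$
Expanding $v_1^2$ and using $\alpha_1=v_0/(1+\gamma)$, we obtain
$$\mathbb Ev_1^2=\tfrac16\gamma(1+\gamma)\,(\mathbb Em_1^4+3\alpha_1^2).$$
Now let $\omega=\mathbb E[m_2^2\mid G_1]-m_1^2=v_1/(1+\gamma_2)$, which has mean $\alpha_2$. The ratio $\mathbb E\omega^2/\alpha_2^2$ equals $\mathbb Ev_1^2/(\mathbb Ev_1)^2$. Undoing the centering, we get
$$1+\frac1{\gamma_1}=\frac{6\,\alpha_1^2\;\mathbb E\omega^2}{\alpha_2^2\,\bigl(\mathbb E(m_1-m_0)^4+3\alpha_1^2\bigr)}. \tag{5}$$
So (4) and (5) determine all concentration parameters whenever $G_0$ is not a point mass.

## 4 Spectral Algorithm for the HDP

The tensor $S_n$ has $V^n$ entries, so we access it through *queries*. A query is an efficiently computable, possibly randomized function $F:[V]^n\to[-1,1]$. An answer with tolerance $\tau$ is a number within $\tau$ of $\sum_xS_n(x)\,\mathbb EF(x)$.

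**Moment estimation.** Suppose that we can sample from symmetric probability tensors $\hat S_1,\dots,\hat S_n$. For a constant $J$, truncate (3) to
$$\tilde S_n=\sum_{j\le J}\Theta_{n,j}\bigl(\hat S,\;M-\Psi(\hat S)\bigr). \tag{6}$$
To evaluate a query on $\tilde S_n$, draw a weighted monomial for each $j\le J$ using Theorem 1. Replace each factor $y_r$ by a draw from $\hat S_r$. For each factor $\eta_m$, toss a fair coin. On heads, take $m$ words of a document from a fresh branch and multiply the weight by $2$. On tails, simulate $\Psi_m(\hat S)$ and multiply the weight by $-2$. Then shuffle all the words, evaluate $F$ and multiply by the weight.

The real part of the sum over $j$ is an unbiased estimate. It is bounded by $\sum_{j\le J}(2B)^j$ and uses at most $J^2$ branches.

**Tensor approximation.** The following lemma takes the place of whitening and tensor decomposition. It is proved in Appendix B.

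**Lemma 3.** *There is an absolute integer constant $c_1\ge1$ with the following property. Let $n$ be even, let $0<\epsilon<1$, and let $P=\sum_{k\le K}\pi_k\phi_k^{\otimes n}$ be any mixture of $K$ topics. From queries to $P$ with tolerance $(\epsilon/(KVn))^{c_1}$, one can compute in time $\mathrm{poly}(K,V,n,1/\epsilon)$ a distribution on pairs of half-documents,*
$$\hat P(x,x')=Q(x)Q(x')\kappa(x,x')/Z,$$
*with $\|\hat P-P\|_1\le\epsilon$ and $Z\ge1/2$. The distribution $Q$ can be sampled in polynomial time. The function $\kappa$ is nonnegative, polynomially bounded and computable in polynomial time. In particular, $\hat P$ can be sampled by rejection.*

We set
$$\epsilon_0=\Bigl(\frac{\epsilon}{2BKVN^2}\Bigr)^2,\qquad \tau=\epsilon_0^{2c_1},\qquad J=4c_1+3 .$$

> **Algorithm 1: Spectral algorithm for the HDP with arbitrary topics**
>
> **Inputs:** the branches, and $K,\epsilon,L,\bar\gamma$.
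>
> 1. **Concentration parameters.** If they are unknown, estimate them by (4) and (5).
> 2. For $n=2,4,\dots,N$:
>    - **Expansion point.** For $r\le n-2$, let $\hat S_r$ be the $r$-word marginal of the previous output. Let $\hat S_{n-1}$ and $\hat S_n$ be uniform.
>    - **Tensor approximation.** Run Lemma 3 with accuracy $\epsilon_0/2$. Answer each query by estimating its value on (6) to within $\tau/4$.
>    - **Symmetrization.** Output the law of a shuffled draw from $\hat P$.
> 3. **Reconstruction.** Return $\hat M=\Psi_N(\hat S)$, where the $\hat S_r$ are the marginals of the last output.

The output of a stage is described by a list of matrices, and sampling from it never calls an earlier stage. To sample from $\hat M$, draw $\Pi_N$ and fill each block $b$ with a draw from $\hat S_{|b|}$.

## 5 Concentration of Measure Bounds

### 5.1 Estimation of the Concentration Parameters

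**Lemma 4.** *Assume (A2) and let $0<\xi<1$. From $(NV/\xi)^C$ branches one can compute $\hat\gamma\in[1/\bar\gamma,\bar\gamma]^L$ in polynomial time such that $\|M_N^{\hat\gamma}-M_N\|_1\le\xi$ with probability at least $0.99$. Here $M_N^{\hat\gamma}$ is the document law with root $G_0$ and parameters $\hat\gamma$.*

*Proof.* Fix a word. The moment $\mathbb Em_\ell^2$ is the probability that the word occupies two given positions whose last common ancestor is in layer $\ell$. Moreover $\alpha_\ell=\mathbb Em_\ell^2-\mathbb Em_{\ell-1}^2$. Likewise, $\mathbb Em_1^j$ for $j\le4$ and the three terms in the expansion of $\mathbb E\omega^2$ are probabilities that the word occupies at most four given positions in one branch. Assumption (A2) provides these positions.

By Hoeffding's inequality, we can estimate all these probabilities, for all words, to any prescribed inverse polynomial accuracy. Choose the word with the largest estimate of $\alpha_1$. Apply (5) and then (4), clipping each parameter to $[1/\bar\gamma,\bar\gamma]$.

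Put $v_*=(\xi/(2NV))^2$. Suppose first that $v_0\le v_*$ for every word. Then, for any concentration parameters, the document law is within
$$N\int\|\phi-S_1\|_1\,dG_0\le NV\sqrt{v_*}=\xi/2$$
of $S_1^{\otimes N}$, so every $\hat\gamma$ works.

Otherwise the chosen word has $v_0\ge v_*/2$. The denominators in (4) and (5) are then at least $cv_*^4$, so inverse polynomial accuracy gives $|\hat\gamma_\ell-\gamma_\ell|\le\xi/(2NL)$. The franchise makes at most $NL$ seating decisions. Each can be coupled under the two parameter vectors with failure probability at most $\max_\ell|\hat\gamma_\ell-\gamma_\ell|$. This proves the claim. ∎

### 5.2 Accuracy of the Document Distribution

**Theorem 5 (Learning with arbitrary topics).** *Assume (A1) or (A2). There is $C=C(L,\bar\gamma)$ such that the following holds for all $0<\epsilon<1$. Suppose that $G_0$ gives mass at least $1-(\epsilon/(KVN))^C$ to some set of $K$ topics. Then Algorithm 1 uses at most $(KVN/\epsilon)^C$ branches and operations, and with probability at least $0.9$ it returns a polynomial-time sampler for a law $\hat M$ with*
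$$\|\hat M-M_N\|_1\le\epsilon .$$

*Proof.* First assume (A1). We show by induction that the distribution $\hat P$ computed at stage $n$ is within $\epsilon_0$ of $S_n$. Shuffling and taking marginals preserve this bound.

Consider the bias of (6). For $n=2$ it is zero, because $J\ge2$. Let $n\ge4$ and $\eta=M-\Psi(\hat S)$. By (2) and the induction hypothesis, $\|\eta_m\|_1\le N\epsilon_0$ for $m\le n-2$. The two remaining tensors satisfy $\|\eta_m\|_1\le2$. A monomial of degree $n$ contains at most one factor $\eta_m$ with $m>n-2$. Theorem 1 therefore gives
$$\|\tilde S_n-S_n\|_1\le\sum_{j>J}2B^j(N\epsilon_0)^{j-1}\le4B\bigl(\sqrt{\epsilon_0}/2\bigr)^J\le\epsilon_0^{(J-1)/2}\le\tau/4 .$$
Here we used $BN\epsilon_0\le\sqrt{\epsilon_0}/2$ and $B\le\epsilon_0^{-1/2}$.

Let $P$ be the diagonal tensor obtained by restricting $G_0$ to the $K$ topics and normalizing. For $C$ large enough, $\|P-S_n\|_1\le\tau/4$. Our answers are thus answers for $P$ with tolerance $\tau\le(\epsilon_0/(2KVn))^{c_1}$. Lemma 3 yields
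$$\|\hat P-S_n\|_1\le\epsilon_0/2+\tau/4\le\epsilon_0,$$
which completes the induction. By (2), $\|\hat M-M_N\|_1\le N\epsilon_0\le\epsilon/2$.

There are polynomially many queries, and each is answered from fresh branches. The estimator of Section 4 is polynomially bounded because $J$ is constant. By Hoeffding's inequality, polynomially many repetitions make all estimates accurate to $\tau/4$ with probability at least $0.99$. We stop the algorithm if it exceeds its polynomial budget of queries.

Now assume (A2). Let $n_0$ bound the number of documents used above, uniformly over the concentration parameters. Apply Lemma 4 with $\xi=\epsilon/(100n_0)$, using separate branches. The next $n_0$ documents can be coupled with an exact sample from $M_N^{\hat\gamma}$, with failure probability at most $0.01$. The argument above then applies with $\hat\gamma$, and the final error is at most $\epsilon/2+\xi\le\epsilon$. ∎

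**Corollary 6 (Infinitely many topics).** *Assume (A1) or (A2), and let $G_0\sim\mathrm{DP}(\gamma_0,H)$ for an arbitrary unknown $H$. Given an upper bound $\bar\gamma_0$ on $\gamma_0$, the document law can be learned to accuracy $\epsilon$, with probability at least $0.8$, using $((1+\bar\gamma_0)VN/\epsilon)^C$ branches and operations.*

*Proof.* The expected mass left after $K$ stick breaks is at most $e^{-K/(1+\bar\gamma_0)}$. Take $K$ to be a large constant multiple of $(1+\bar\gamma_0)\log((1+\bar\gamma_0)VN/\epsilon)$. By Markov's inequality, the hypothesis of Theorem 5 then holds with probability at least $0.9$. ∎

The same argument applies with any node that has enough children in place of the root, since $\mathbb EG_{\mathbf i}=G_0$. In that case $L$ is the height of the node, and the layers above it play no role.

### 5.3 Reconstruction of the Topics

**Theorem 7 (Reconstruction).** *Assume (A1) or (A2). Let $G_0=\sum_{k\le K}\pi_k\delta_{\phi_k}$, and suppose that for known $\pi_{\min},\Delta\in(0,1]$,*
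$$\pi_k\ge\pi_{\min},\qquad 1-\sum_{a\in[V]}\sqrt{\phi_k(a)\phi_j(a)}\ge\Delta\quad(j\ne k).$$
*Let $0<\epsilon\le\Delta/4$ and $N\ge C\Delta^{-1}\log(1/(\pi_{\min}\epsilon))$. Then $(V/(\pi_{\min}\epsilon))^C$ branches and operations suffice to find, with probability at least $0.8$, the number $K$ and estimates that satisfy, after a permutation,*
$$\|\hat\phi_k-\phi_k\|_1\le\epsilon,\qquad|\hat\pi_k-\pi_k|\le\epsilon\qquad\text{for all }k.$$

*Proof.* Note that $K\le1/\pi_{\min}$. Put
$$n_1=\lceil C\log(2/\pi_{\min})/(\pi_{\min}\epsilon^2)\rceil,\qquad \vartheta=\epsilon/(2000n_1),\qquad T=\lceil\Delta^{-1}\log(1/(\pi_{\min}\vartheta))\rceil.$$
Truncate the documents to $2T$ words. The proof of Theorem 5 supplies a distribution $\hat P$ of the form in Lemma 3 with $\|\hat P-S_{2T}\|_1\le\vartheta$.

For $x\in[V]^T$, let $k(x)$ maximize $\phi_k^{\otimes T}(x)$. If $x\sim\phi_k^{\otimes T}$, then $k(x)\ne k$ with probability at most $K(1-\Delta)^T\le\vartheta$. So $\hat P$ is within $3\vartheta$ of the law $S_T(x)\,\phi_{k(x)}^{\otimes T}(x')$. It follows that
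$$\mathbb E_{x\sim\hat P}\bigl\|\hat P(\cdot\mid x)-\phi_{k(x)}^{\otimes T}\bigr\|_1\le6\vartheta .$$
Also, the law of $k(x)$ under $\hat P$ is within $5\vartheta$ of $\pi$.

Draw $n_1$ first halves $x$ from $\hat P$. By Markov's inequality, with probability at least $0.99$ each conditional law $\hat P(\cdot\mid x)$ is within $\epsilon/2$ of $\phi_{k(x)}^{\otimes T}$. Since $Z\ge1/2$, the event $\mathbb E_{x'\sim Q}\kappa(x,x')\le\vartheta$ has probability at most $2\vartheta$ for each draw. Outside this event, rejection sampling from $\hat P(\cdot\mid x)$ takes polynomial time. We use it to estimate the law of the first word of $x'$ to within $\epsilon/2$.

Each estimate is now within $\epsilon$ of $\phi_{k(x)}$. Distinct topics are at $\ell_1$ distance at least $2\Delta$, so joining estimates at distance at most $\Delta$ groups them exactly by topic. By the choice of $n_1$, with probability at least $0.99$ every topic occurs and every group frequency is within $\epsilon$ of the corresponding $\pi_k$. Return one estimate and the frequency from each group. ∎

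## 6 Conclusion

We have shown that an HDP topic model of any fixed depth can be learned in polynomial time without conditions on its topics. Pairwise separation suffices to recover the topics. A second branching layer also determines the concentration parameters through fourth order moments.

These are results about complexity, and we do not claim that the algorithm is practical. The exponent produced by our proof grows very quickly with $L$ and $\bar\gamma$, and we do not know whether it can be bounded independently of either. Theorem 5 returns a sampler for documents and does not provide their likelihoods.

## Appendix A. Proof of Theorem 1

In a single Chinese restaurant, the numbers of small blocks are nearly independent Poisson variables (Arratia et al., 2003). This suggests dividing the generating function of $\Pi_n$ by a Poisson generating function. We show that, at any fixed depth, the quotient is well enough controlled to invert the linearized moment map.

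### A.1 An Integral Representation

Logarithms and powers take their principal values. Define
$$\mathbb U=\{u:\operatorname{Re}u\ge0,\ |\operatorname{Im}u|\le\pi\},\qquad \zeta(t)=\pi\bar\gamma+6-|t|+it\quad(t\in\mathbb R).$$
If $h\in\bar\gamma\mathbb U$ and $D=\zeta(t)+h$, then $\operatorname{Re}D+|\operatorname{Im}D|\ge6+\operatorname{Re}h$. Consequently
$$D\notin(-\infty,0],\qquad|D|\ge3+\tfrac12\operatorname{Re}h,\qquad\log D\in\mathbb U. \tag{7}$$
For $s\in\mathbb R^{L-1}$ and $u\in\mathbb U$ we may therefore define, for $\ell=L-1,\dots,1$,
$$h_L=\gamma_Lu,\qquad D_\ell=\zeta(s_\ell)+h_{\ell+1},\qquad h_\ell=\gamma_\ell\log D_\ell .$$
Write $\varphi_s(u)=h_1$.

Fix $n\ge1$. Define coefficients $g_r(s)$ and $b_m$, which depend on $n$, by
$$-\varphi_s\bigl(\log(1+n-nz)\bigr)=\sum_{r\ge0}g_r(s)z^r,\qquad(1+n-nz)^{-\gamma_L}=\sum_{m\ge0}b_mz^m .$$
The $b_m$ are negative binomial probabilities, so $b_m\le1$. Stirling's formula gives $b_n\ge c/n$. Finally, let $\nu$ be the complex measure
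$$\nu(ds)=\prod_{\ell<L}\frac{\Gamma(\gamma_\ell)}{2\pi i}\,e^{\zeta(s_\ell)}\zeta'(s_\ell)\,ds_\ell .$$
Its density has modulus at most $Ce^{-\sum_\ell|s_\ell|}$. When $L=1$, integrals over $s$ are omitted.

**Lemma 8.** *As formal power series in $y$, with $\Psi_0=1$,*
$$\sum_{m\ge0}b_m\Psi_m(y)=\int\exp\Bigl(g_0(s)+\sum_{r\ge1}g_r(s)y_r\Bigr)\nu(ds). \tag{8}$$

*Proof.* The part of degree $m$ is a polynomial identity in $y_1,\dots,y_m$. It suffices to check it when $y_r$ is the $r$-th moment of a finitely supported probability measure $G_0$ on $[0,1]$, because these moment vectors contain an open set. Run the hierarchy from this $G_0$, and let $\phi$ denote the identity function on $[0,1]$.

We use two classical identities. The first is due to Cifarelli and Regazzini (1990): for $G\sim\mathrm{DP}(\gamma,G')$, with $G'$ finitely supported and $f>0$,
$$\mathbb E\,G(f)^{-\gamma}=\exp\bigl(-\gamma\,G'(\log f)\bigr).$$
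By homogeneity it holds near every constant function with value outside $(-\infty,0]$. By analytic continuation it then holds whenever the convex hull of the values of $f$ avoids $(-\infty,0]$. The second identity is Hankel's formula for $1/\Gamma$. By (7), it gives
$$e^{-h}=\frac{\Gamma(\gamma)}{2\pi i}\int e^{\zeta(t)}(\zeta(t)+h)^{-\gamma}\zeta'(t)\,dt\qquad(h\in\bar\gamma\mathbb U).$$

For $|z|\le1$, take $u=\log(1+n-nz\phi)$, so that each $h_\ell$ is a function of $\phi$. The first identity gives
$$\sum_mb_mz^m\Psi_m(y)=\mathbb E\bigl(1+n-nzG_L(\phi)\bigr)^{-\gamma_L}=\mathbb E\,e^{-G_{L-1}(h_L)} .$$
The set $\bar\gamma\mathbb U$ is convex. For $\ell<L$, the two identities together therefore give
$$\mathbb E\,e^{-G_\ell(h_{\ell+1})}=\frac{\Gamma(\gamma_\ell)}{2\pi i}\int e^{\zeta(s_\ell)}\,\mathbb E\,e^{-G_{\ell-1}(h_\ell)}\,\zeta'(s_\ell)\,ds_\ell .$$
Iterate down to $\ell=1$, note that $-G_0(h_1)=g_0(s)+\sum_rg_r(s)z^ry_r$, and compare powers of $z$. All exchanges of integrals are justified because $\operatorname{Re}h_\ell\ge0$ and $|\nu|$ is finite. ∎

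### A.2 Bounds on the Coefficients

Put $A=e+\sum_\ell|s_\ell|$ and $\Delta_r(s)=g_r(s)-g_r(0)$.

**Lemma 9.** *There is a function $\chi$, depending only on $L$, with $\chi(\theta)\to0$ as $\theta\to0$, such that for all $n$, $s$ and $0<\theta<1$:*

1. $|g_r(s)|\le C(\log A)/r$ *for* $1\le r\le n$, *and* $|g_0(0)|\le C\log(2n)$;
2. $\sum_{0\le r\le n}|\Delta_r(s)|\le C\log A$;
3. $\sum_{1\le r\le\theta n}|\Delta_r(s)|\le CA\,\chi(\theta)$;
4. $d_n:=e^{-g_0(0)}b_np_n\ge c/n$.

*Proof.* If $L=1$, then $\Delta_r=0$, $g_0=-\gamma_1\log(n+1)$, $g_r=\gamma_1(n/(n+1))^r/r$ and $d_n=g_n$, so all claims hold. Let $L\ge2$.

For $x\ge0$, define $\Lambda_{L-1}(x)=1+x$ and $\Lambda_\ell=1+\log\Lambda_{\ell+1}$ for $1\le \ell<L-1$. Then
$$1\le\Lambda_1\le\dots\le\Lambda_{L-1},\qquad\prod_{\ell<L}\Lambda_\ell^{-1}=\Lambda_1'/\Lambda_1 .$$
Let $x=\operatorname{Re}u$. Downward induction using (7) gives $|D_\ell|\ge c\Lambda_\ell(x)$ for all $s$.

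For numbers $D,D'$ of modulus at least one, $|\log D-\log D'|\le2\pi+\log(1+|D-D'|)$. A second downward induction therefore gives
$$|D_\ell(s)-D_\ell(0)|\le CA,\qquad|\varphi_s-\varphi_0|\le C\log A\quad\text{on }\mathbb U .$$
Since $\varphi_s'=\prod_{\ell\le L}\gamma_\ell\big/\prod_{\ell<L}D_\ell$, changing one denominator at a time yields
$$|\varphi_s'|\le C,\qquad|\varphi_s'-\varphi_0'|\le C\,\frac{\Lambda_1'(x)}{\Lambda_1(x)}\min\Bigl(1,\frac A{\Lambda_1(x)}\Bigr). \tag{9}$$

We extract coefficients with a keyhole contour, as in Flajolet and Odlyzko (1990). Let $\psi$ be $\varphi_s$ or $\varphi_s-\varphi_0$, let $w=1+n-nz$, and let $r\ge1$. Deform Cauchy's integral for $[z^r]\psi(\log w)$ onto the circle $|w|=1$ and the two sides of the ray $w=-t$, $t\ge1$. The contribution at infinity vanishes because $\psi(\log w)=O(\log|w|)$. We have $|z|\ge1$ on the circle and $z\ge1+t/n$ on the ray. The jump across the ray is $\psi(\log t+i\pi)-\psi(\log t-i\pi)$. Hence
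$$\bigl|[z^r]\psi(\log w)\bigr|\le\frac1n\sup_{|a|\le\pi}|\psi(ia)|+\frac1n\int_1^\infty\sup_{|a|\le\pi}|\psi'(\log t+ia)|\,\Bigl(1+\frac tn\Bigr)^{-r-1}dt. \tag{10}$$

For $\psi=\varphi_s$, the right side is at most $C(\log A)/n+C/r$. Also $|g_0(0)|=|\varphi_0(\log(n+1))|\le C\log(2n)$. This proves claim 1.

For $\psi=\varphi_s-\varphi_0$, sum (10) over $1\le r\le\theta n$ with $\theta\le1$, using
$$\frac1n\sum_{1\le r\le\theta n}(1+t/n)^{-r-1}\le\min(\theta,1/t).$$
Substituting $t=e^x$ and applying (9), we obtain
$$\sum_{1\le r\le\theta n}|\Delta_r|\le C\theta\log A+C\int_0^\infty\min(\theta e^x,1)\,\frac{\Lambda_1'}{\Lambda_1}\min\Bigl(1,\frac A{\Lambda_1}\Bigr)dx .$$
For $\theta=1$ the integral equals $\int_1^\infty\min(1,A/v)\,dv/v=1+\log A$. Together with $|\Delta_0|\le C\log A$, this proves claim 2. Claim 3 follows with
$$\chi(\theta)=\theta+\int_0^\infty\min(\theta e^x,1)\,\Lambda_1'\Lambda_1^{-2}\,dx,$$
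which tends to zero by dominated convergence.

It remains to prove claim 4. A restaurant with $m$ customers has at most $C(1+\log m)$ tables in expectation. Let $I$ be the number of customers in the restaurant of layer 1. Jensen's inequality, applied layer by layer, gives $\mathbb EI\le C\Lambda_1(\log(n+1))$. Applying it once more,
$$p_n=\mathbb E\prod_{i=1}^{I-1}\frac i{i+\gamma_1}\ge\mathbb E(eI)^{-\gamma_1}\ge c\,\Lambda_1(\log(n+1))^{-\gamma_1}.$$
On the other hand, $e^{-g_0(0)}=D_1^{\gamma_1}$, where $D_1$ is evaluated at $s=0$ and $u=\log(n+1)$. This is at least $c\,\Lambda_1(\log(n+1))^{\gamma_1}$. Since $b_n\ge c/n$, the claim follows. ∎

### A.3 The Linearized Inverse

Samplers combine in two ways. For a product, run the samplers independently, and the weight bounds multiply. For a sum, choose one term with probability proportional to its bound and divide its weight by that probability, and the bounds add.

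Let $E_j$ be the part of degree $j$ of $\exp(a_0+\sum_{r\ge1} a_ry_r)$. The recursion $jE_j=\sum_rra_ry_rE_{j-r}$ shows that $E_j$ has an $\bar E_j$-sampler, where
$$\bar E_j=[z^j]\exp\Bigl(\sum_{r\ge0}|a_r|z^r\Bigr).$$

**Lemma 10.** *There is $\alpha=\alpha(L,\bar\gamma)\ge1$ with the following property. For $m\le N$, let $\beta_m$ be a homogeneous polynomial of degree $m$ in $(y,\eta)$ that has a $W$-sampler. Let $\delta_1,\dots,\delta_N$ solve the triangular system*
$$\sum_{r\le m}\delta_r\,\partial_{y_r}\Psi_m(y)=\beta_m\qquad(m\le N).$$
*Then $\delta_n$ has a $W_n$-sampler with $W_n=(2n)^\alpha W$. This sampler makes at most one call to a sampler for some $\beta_m$.*

*Proof.* We use induction on $n$. Put
$$R=\exp\Bigl(-g_0(0)-\sum_{r\ge1}g_r(0)y_r\Bigr),\qquad E(s)=\exp\Bigl(\Delta_0(s)+\sum_{r\ge1}\Delta_r(s)y_r\Bigr).$$
Apply $\sum_r\delta_r\partial_{y_r}$ to (8), multiply by $R$, and take the part of degree $n$. The coefficient of $\delta_n$ on the right is $\int g_n(s)e^{\Delta_0(s)}\nu(ds)$. Comparing the coefficients of $y_n$ in (8) shows that it equals $d_n$. Thus
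$$\delta_n=\frac1{d_n}\sum_{m=1}^nb_m\beta_mR_{n-m}-\frac1{d_n}\int\sum_{r<n}g_r(s)\,E_{n-r}(s)\,\delta_r\;\nu(ds). \tag{11}$$

By claims 1 and 4 of Lemma 9, the first term has a $(2n)^CW$-sampler.

For the second term, fix $s$. Claims 2 and 3, together with $e^x-1\le xe^x$, give
$$\sum_{0\le j\le n}\bar E_j\le A^C,\qquad\sum_{1\le j\le\theta n}\bar E_j\le CA^C\chi(\theta).$$
Moreover $W_r/r=(r/n)^{\alpha-1}W_n/n$. Split the sum according to whether $n-r\le\theta n$. By the induction hypothesis, the integrand has a sampler with bound
$$\sum_{r<n}|g_r(s)|\,\bar E_{n-r}W_r\le CA^C\bigl(\chi(\theta)+(1-\theta)^{\alpha-1}\bigr)\frac{W_n}n .$$

To sample the integral, draw the $s_\ell$ independently with density $\frac14e^{-|t|/2}$ and multiply by the importance weight. That weight has modulus at most $Ce^{-\sum_\ell|s_\ell|/2}$, which absorbs $A^C$. After division by $d_n\ge c/n$, the second term has a sampler with bound
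$$C\bigl(\chi(\theta)+(1-\theta)^{\alpha-1}\bigr)W_n .$$
Here $C$ does not depend on $n$, $\theta$ or $\alpha$. Choose $\theta$ small and then $\alpha$ large, so that each of the two terms of (11) has bound at most $W_n/2$.

The numbers $g_r(s)$, $\bar E_j$ and $\bar R_j$ are computed by power series arithmetic. The number $p_n$ is computed by dynamic programming over table counts. Each use of (11) makes at most one further call, either to some $\beta_m$ or to some $\delta_r$ with $r<n$. The running time is therefore polynomial. ∎

### A.4 Terms of Higher Order

Put $B_0=(2N)^\alpha$ and $B_1=2N^4B_0$. We show by induction on $j\ge1$ that every $\Theta_{n,j}$ with $j\le n\le N$ has a $B_1^{2j-1}$-sampler.

In the equations $\Psi_m(\Theta)=\Psi_m(y)+\eta_m$, collect the terms with $j$ factors $\eta$. They say that $\delta_r=\Theta_{r,j}$ solves the system of Lemma 10. For $j=1$ the right side is $\beta_m=\eta_m$, which gives the bound $B_0\le B_1$. For $j\ge2$ it is
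$$\beta_m=-\,\mathbb E\sum_{(j_b)}\;\prod_{b\in\Pi_m}\Theta_{|b|,\,j_b},$$
where the sum runs over integers $0\le j_b<j$ with $\sum_bj_b=j$.

For each $q\ge2$, at most $N^{2q}$ terms have exactly $q$ nonzero entries $j_b$. By induction, each of them has a $B_1^{2j-q}$-sampler. Drawing $\Pi_m$ and then one term gives a sampler for $\beta_m$ with bound
$$B_1^{2j}\sum_{q\ge2}(N^2/B_1)^q\le2N^4B_1^{2j-2}.$$
Lemma 10 multiplies this by at most $B_0$, which gives $B_1^{2j-1}$.

Each recursive step splits $j$ into at least two positive parts, so there are fewer than $2j$ uses of Lemma 10 in total. Theorem 1 follows with $B=B_1^2$. ∎

## Appendix B. Proof of Lemma 3

Write $n=2T$ and discard topics of weight zero. Let $\mathcal H$ be $\mathbb R^K$ with the inner product $\langle u,u'\rangle=\sum_k\pi_ku_ku'_k$ and norm $\|\cdot\|$. For a word $a$ and a sequence $x\in[V]^s$, put
$$D_a=\operatorname{diag}(\phi_k(a))_{k\le K},\qquad v(x)=D_{x_s}\cdots D_{x_1}\mathbf 1 .$$
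Then $P(x)=\langle\mathbf 1,v(x)\rangle$ and $P(x,x')=\langle v(x),v(x')\rangle$.

A *feature of level* $s\le T$ is a function $f:[V]^s\to[-1,1]$ that is the mean of an efficient randomized procedure with values in $[-1,1]$. Its vector $z(f)=\sum_xf(x)v(x)$ has norm at most one. The inner product $\langle z(f),z(f')\rangle$ is the value of the query that applies $f$ and $f'$ independently to the two halves of a document. For $s<T$, the vector $D_az(f)$ belongs to the feature $f(x)\mathbb 1\{x_{s+1}=a\}$ of level $s+1$.

Fix $0<\lambda<1/2$. Every Gram matrix below is estimated by a symmetric matrix, with error at most $\lambda^2/2$ in operator norm.

### B.1 The Procedure

We maintain lists $\mathcal F_0,\dots,\mathcal F_T$ of features, one list per level. Initially each contains only the constant $1$, and $\mathcal F_0$ never changes. Let $Z_s$ have the columns $z(f)$, $f\in\mathcal F_s$, and put
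$$Y_s=[Z_s,\;D_1Z_{s-1},\dots,D_VZ_{s-1}].$$
Let $\hat G_s$ estimate $Y_s^*Y_s$, and let $B_s=(\hat G_s+\lambda^2I)^{1/2}$. Then
$$B_s^2=Y_s^*Y_s+\Xi_s,\qquad\tfrac12\lambda^2I\preceq\Xi_s\preceq\tfrac32\lambda^2I. \tag{12}$$

**The distribution $Q$.** We define $Q$ one word at a time. Let $x\in[V]^t$, and suppose that $q_s=Q(x_s\mid x_{<s})>0$ has been defined for $s\le t$. With $c_0=1$, solve the least squares problem
$$\rho(x)^2=\min_{c_1,\dots,c_t}\sum_{s=1}^t\|B_s\xi_s\|^2,\qquad\xi_s=\bigl(c_s,\;-e_{x_s}\otimes c_{s-1}/q_s\bigr). \tag{13}$$
Here $c_s\in\mathbb R^{|\mathcal F_s|}$ and $e_a$ is a coordinate vector in $\mathbb R^V$. Let $c(x)$ be the optimal $c_t$.

For $t<T$, let $\hat p_a$ be the estimate of $\langle\mathbf 1,D_aZ_tc(x)\rangle$ computed from $\hat G_{t+1}$. Define
$$Q(a\mid x)\propto\max(\hat p_a,0)+\sqrt\lambda .$$

**New features.** For $t\ge1$ we have $\rho(x)>0$, because $\xi_1\ne0$. Let $o(x)=(B_s\xi_s)_{s\le t}/\rho(x)$ be the normalized optimal residual. For each $s\le t$ and each coordinate $i$ of block $s$, define
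$$f_{t,s,i}(x_{\le s})=\mathbb E_{X\sim Q}\bigl[o_{s,i}(X_{\le t})\mid X_{\le s}=x_{\le s}\bigr].$$
The *candidates* are these features, of level $s$, together with their restrictions $f_{t,s,i}(\cdot,a)$, of level $s-1$, for $s\ge2$. Their randomized procedures use only the current matrices $\hat G_s$ and never call earlier features.

For $s\ge1$, define the leverage of $z\in\mathcal H$ by
$$\mathrm{lev}_s(z)^2=\langle z,(Z_sZ_s^*+\lambda^2I)^{-1}z\rangle=\lambda^{-2}\min_c\bigl(\|z-Z_sc\|^2+\lambda^2\|c\|^2\bigr). \tag{14}$$
Let $G$ be the Gram matrix of $[z,Z_s]$. Then $\lambda^2(1+\mathrm{lev}_s(z)^2)$ is the minimum of the quadratic form $G+\lambda^2I$ over vectors $(1,-c)$. Replacing $G$ by its estimate changes this minimum by a factor between $1/2$ and $3/2$.

If some candidate has an estimated value of $1+\mathrm{lev}^2$ that is at least $3$, we add it to its list and recompute everything. Otherwise we stop.

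**Termination.** An added feature has leverage at least $1$, so it at least doubles $\det(I+\lambda^{-2}Z_sZ_s^*)$. A list of length $m$ therefore satisfies $2^{m-1}\le(1+m/\lambda^2)^K$. Hence
$$m\le\bar m=O(K\log(K/\lambda)),$$
and there are at most $T\bar m$ rounds. When we stop, every candidate has leverage at most $3$.

### B.2 The Residuals Are Small

**Lemma 11.** *At termination, $\mathbb E_{X\sim Q}\,\rho(X_{\le t})\le6T\bar m(V+1)^2\lambda$ for every $t\le T$.*

*Proof.* The case $t=0$ is trivial. Let $t\ge1$. The optimal residual in (13) is orthogonal to every change in the residual that the variables can produce. Thus, for *every* choice of $c_1,\dots,c_t$,
$$\rho(x)=\sum_s\langle o_s(x),B_s\xi_s\rangle. \tag{15}$$

Let $R_sz$ be the minimizer in (14), and let $E_s=I-Z_sR_s$. Both maps are linear, and
$$\|E_sz\|^2+\lambda^2\|R_sz\|^2=\lambda^2\,\mathrm{lev}_s(z)^2 .$$
At level zero we only need multiples of $\mathbf 1$. There we set $R_0(b\mathbf 1)=b$, $E_0=0$ and $\mathrm{lev}_0(b\mathbf 1)=|b|$, so the same identity holds.

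Put $u_s=v(x_{\le s})/Q(x_{\le s})$, so that $u_s=D_{x_s}u_{s-1}/q_s$. In (15), choose $c_s=R_su_s$. Then
$$Y_s\xi_s=-E_su_s+D_{x_s}E_{s-1}u_{s-1}/q_s .$$
By (12),
$$B_s\xi_s=B_s^{-1}Y_s^*(Y_s\xi_s)+B_s^{-1}\Xi_s\xi_s,\qquad\|B_s^{-1}Y_s^*\|\le1,\qquad\|B_s^{-1}\Xi_s\|\le\sqrt{3/2}\,\lambda .$$
Consequently
$$B_s\xi_s=A_su_s+A_{s,x_s}u_{s-1}/q_s$$
for fixed linear maps $A_s$ and $A_{s,a}$, $a\in[V]$. By Cauchy–Schwarz, they satisfy $\|A_sz\|\le2\lambda\,\mathrm{lev}_s(z)$ and $\|A_{s,a}z\|\le2\lambda\,\mathrm{lev}_{s-1}(z)$.

Now take the expectation of (15) under $Q$. Both $u_s$ and $u_{s-1}/q_s$ have the denominator $Q(x_{\le s})$, which cancels. We obtain
$$\mathbb E_Q\,\rho=\sum_{s\le t}\sum_i\Bigl[A_s\,z(f_{t,s,i})+\sum_aA_{s,a}\,z\bigl(f_{t,s,i}(\cdot,a)\bigr)\Bigr]_i .$$
Each feature in this sum is either a candidate or a constant of modulus at most one at level zero. There are at most $T\bar m(V+1)^2$ terms, and each is at most $6\lambda$. ∎

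### B.3 From Residuals to Total Variation

Let $\mathcal G_t=\{x\in[V]^t:\rho(x)\le\sqrt\lambda\}$. By Lemma 11 and Markov's inequality,
$$Q(\mathcal G_t^c)\le\beta:=6T\bar m(V+1)^2\sqrt\lambda .$$

Put $\hat v(x)=Q(x)Z_tc(x)$. With the optimal $\xi_s$ in (13), telescoping gives
$$\hat v(x)-v(x)=\sum_{s\le t}Q(x_{\le s})\,D_{x_t}\cdots D_{x_{s+1}}\,Y_s\xi_s .$$
On $\mathcal G_t$, (12) implies $\|Y_s\xi_s\|\le\sqrt\lambda$ and $\|c(x)\|^2\le2/\lambda$. The operator norms of $D_{x_t}\cdots D_{x_{s+1}}$ sum to at most $K$ over all $x_{s+1},\dots,x_t$. Therefore
$$\sum_{x\in\mathcal G_t}\|\hat v(x)-v(x)\|\le TK\sqrt\lambda. \tag{16}$$

**One half of the document.** For $t<T$ and $x\in\mathcal G_t$, the estimation error in $\hat p_a$ is at most $\frac12\lambda^2\|c(x)\|\le\sqrt\lambda$. Also $\sum_a|\langle\mathbf 1,D_au\rangle|\le\|u\|$ for every $u\in\mathcal H$. So (16) yields
$$\sum_{x\in\mathcal G_t}\sum_a\Bigl|Q(x)\bigl(\max(\hat p_a,0)+\sqrt\lambda\bigr)-P(x)P(a\mid x)\Bigr|\le(TK+2V)\sqrt\lambda .$$
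Normalization costs a factor of at most two, so
$$\sum_{x\in\mathcal G_t}P(x)\,\|Q(\cdot\mid x)-P(\cdot\mid x)\|_1\le2(TK+2V)\sqrt\lambda .$$
Couple $P$ and $Q$ optimally, word by word. The probability that they first disagree at step $t+1$ is at most $(TK+2V)\sqrt\lambda+Q(\mathcal G_t^c)$. Hence
$$P(\mathcal G_T^c)\le T(TK+2V)\sqrt\lambda+(T+1)\beta. \tag{17}$$

**Both halves.** Let $\hat G$ be the block of $\hat G_T$ that estimates $Z_T^*Z_T$. Define
$$\kappa(x,x')=\max\bigl(c(x)^\top\hat G\,c(x'),\,0\bigr)\quad\text{if }x,x'\in\mathcal G_T,$$
and $\kappa(x,x')=0$ otherwise. Then $0\le\kappa\le2(\bar m+1)/\lambda$.

On $\mathcal G_T\times\mathcal G_T$, replacing $\hat G$ by $Z_T^*Z_T$ changes the bilinear form by at most $\lambda$. Moreover, $\sum_{x\in[V]^T}\|v(x)\|\le\sum_k\sqrt{\pi_k}\le\sqrt K$. Using (16), we obtain
$$\sum_{x,x'}\bigl|Q(x)Q(x')\kappa(x,x')-P(x,x')\bigr|\le2P(\mathcal G_T^c)+\lambda+TK\sqrt\lambda\,\bigl(2\sqrt K+TK\sqrt\lambda\bigr).$$
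By (17), the right side is $O\bigl((KVT)^2\sqrt\lambda\log(K/\lambda)\bigr)$.

Take $\lambda$ to be a sufficiently large absolute power of $\epsilon/(KVn)$, so that this bound is at most $\epsilon/2$. Then the normalizing constant $Z$ is at least $1/2$, and $\|\hat P-P\|_1\le\epsilon$. All Gram matrices have dimension at most $(\bar m+1)(V+1)$, so query tolerance $\lambda^2/(2(\bar m+1)(V+1))$ suffices. This is at least $(\epsilon/(KVn))^{c_1}$ for an absolute constant $c_1$. ∎
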